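# Singular Value Decompositions on Rectilinear Grids and Null Space Free Eigenvalue Problems for Indefinite Complex Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bloch eigenvalue problem for the three-dimensional Maxwell equations with magnetoelectric coupling. Chern, Hsieh, Huang, Lin and Wang found the singular value decomposition (SVD) of Yee's single-curl operator on uniform grids and used it to remove the null space. Their inner linear systems are positive definite when the constitutive matrix is Hermitian positive definite. We extend the SVD to all rectilinear grids and all wave vectors. After a one-dimensional precomputation, its factors can be applied in $O(n\log^3 n)$ exact operations on a grid with $n$ cells. We then construct a regularized null space free eigenvalue problem for every periodic, frequency-independent, bounded measurable constitutive matrix whose static problem is well posed. No symmetry, definiteness or interface regularity is assumed. On every grid, the inner systems are Hermitian positive definite with condition number at most $33/\beta^2$, where $\beta$ is the normalized stability constant of the static problem. Static well-posedness is also necessary for these systems to be uniformly invertible. The eigenvalues converge with their multiplicities and without spurious limits. A shifted variant converges whenever the spectrum is not the whole complex plane. For chiral inclusions with $C^2$ boundary and a fixed wave vector, the results cover all but countably many values of the chirality parameter.

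## 1. Introduction

Complex media couple the electric and magnetic fields, and effects such as negative refraction can appear when this coupling is strong. Time-harmonic waves in such a medium satisfy

$$
\nabla\times E=\imath\omega B,\quad \nabla\times H=-\imath\omega D,\quad \nabla\cdot D=\nabla\cdot B=0,\qquad
\begin{bmatrix}D\\B\end{bmatrix}=A\begin{bmatrix}E\\H\end{bmatrix},\quad
A=\begin{bmatrix}\varepsilon&\xi\\ \zeta&\mu\end{bmatrix}. \tag{1.1}
$$

In this paper, $A$ is a periodic, bounded measurable, complex $6\times6$ matrix function that does not depend on $\omega$.

Let $\Xi$ be the matrix of lattice vectors, with $\det\Xi>0$. The pullback $E\mapsto\Xi^\top E(\Xi\,\cdot)$, $H\mapsto\Xi^\top H(\Xi\,\cdot)$ preserves (1.1) and replaces each block $A_{ij}$ by $(\det\Xi)\,\Xi^{-1}A_{ij}(\Xi\,\cdot)\,\Xi^{-\top}$. After rescaling $\omega$, we may therefore assume that the period cell is $(0,1)^3$ and that

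$$
\|A\|_{L^\infty}\le1 .
$$

We seek fields $u=(E,H)$ with $u(\mathbf x+e_\ell)=e^{\imath2\pi k_\ell}u(\mathbf x)$ for $\ell=1,2,3$, where $\mathbf k\in\mathbb R^3$ is fixed.

Yee's scheme [24] on $n$ cells turns (1.1) into a generalized eigenvalue problem (GEP) of order $6n$ with at least $2n$ zero eigenvalues. Chern, Hsieh, Huang, Lin and Wang [9] derived the SVD of the discrete curl on a uniform grid for nonzero wave vectors. They used it to reduce the GEP to order $4n$. For Hermitian positive definite media, their reduced problem needs only positive definite linear systems and fast Fourier transforms (FFT).

This approach has since been extended to all Bravais lattices [15] and to a bi-Lebedev scheme for bianisotropic media [20]. Sun, Li, Lin and Lyu [23] treat quasiperiodic media with positive definite permittivity and bound the inner condition number by the contrast. Liang, Guo, Huang, Li and Lin [17] analyze the discrete pencil of a chiral medium beyond the critical chirality, where it is indefinite, and find new eigenvalues near the origin.

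Three difficulties stand in the way of a general theory. (i) The SVD in [9, 15] rests on a simultaneous unitary diagonalization of the difference matrices, which is unavailable on nonuniform grids. (ii) Without definiteness, the reduction need not remove the zero eigenvalue. Theorem 3.1 of [9] asserts that a nonsingular constitutive matrix suffices, but Proposition 3.2 below gives a homogeneous counterexample. (iii) The same example shows that, for an indefinite medium, the eigenvalues of the reduced problem need not approximate those of (1.1).

A related instability is known for sign-changing permittivity and permeability. The theory of T-coercivity addresses well-posedness [4, 5] and edge element approximation [11]. Methods without special mesh constraints exist for scalar problems [1, 12] and two-dimensional Maxwell problems [8]. These works concern materials separated by an interface and have no magnetoelectric coupling.

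Our contributions are the following.

- We give the SVD of the discrete single-curl operator, with fast transforms, on every rectilinear grid and for every $\mathbf k$ (Theorem 2.1). We compare it with the continuous operator, with absolute constants (Theorem 2.2).
- We construct a regularized null space free GEP (NFGEP), assuming only that the static problem is well posed. Its inner matrices are Hermitian positive definite, with an explicit condition number bound valid on all grids. The assumption is necessary for their uniform invertibility (Theorem 3.3).
- Under the same assumption, the NFGEP has a grid-independent gap around zero and reproduces the spectrum of (1.1) in the limit (Theorem 3.4). Theorem 4.2 gives rates for regular eigenfields. A shifted variant converges for every $A$ whose spectrum is not all of $\mathbb C$ (Theorem 3.5).
- For chiral inclusions with $C^2$ boundary, the range $\gamma<\sqrt{\varepsilon_i}$ of the positive definite theory extends to all but countably many $\gamma$ (Theorem 4.3).

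Several ingredients are borrowed. Theorem 2.1 combines tensor-product diagonalization [19] with the divide-and-conquer eigenvector factorization of [14]; see [10, 18] for other explicit eigendecompositions of curl-related operators. Stabilizing a least-squares problem by mesh-dependent terms is an idea found in [6, 7]. Here the stabilizing term is read off from the SVD, and this is why neither the medium nor the grid needs any regularity.

Section 2 derives the SVD. Section 3 constructs and analyzes the NFGEP. Section 4 discusses rates, solvers and chiral media, and Section 5 concludes.

We write $*$ for the adjoint, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm on the cell. The space $\mathcal H^\alpha$ is the Sobolev space of quasi-periodic fields with six components, and $\mathcal H=\mathcal H^0$.

## 2. Singular value decomposition of the single-curl operator on rectilinear grids

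In direction $\ell$, choose nodes $0=t_0<\dots<t_{n_\ell}=1$ with $n_\ell\ge2$, and repeat them periodically. Primal intervals join consecutive nodes, and dual intervals join consecutive midpoints. Put $n=n_1n_2n_3$, and let $h\le1$ be the largest primal length in the three directions. No relation between the lengths is assumed.

Let $U_\ell$ and $V_\ell$ be the spaces of quasi-periodic functions that are constant on the dual and on the primal intervals, respectively. Let $\widetilde w$ be the continuous piecewise linear interpolant of $w$, taken at the nodes if $w\in U_\ell$ and at the midpoints if $w\in V_\ell$. Yee's difference quotient is

$$
\partial_\ell^hw=\widetilde w\,' .
$$

It defines a map $K_\ell:U_\ell\to V_\ell$. Summation by parts shows that on $V_\ell$ it equals $-K_\ell^*$.

The discrete electric fields form the space

$$
X^E=(V_1\otimes U_2\otimes U_3)\times(U_1\otimes V_2\otimes U_3)\times(U_1\otimes U_2\otimes V_3).
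$$

Exchanging $U$ and $V$ gives the magnetic space $X^H$. Thus $X_h=X^E\times X^H$ is a subspace of $\mathcal H$ of dimension $6n$. We use normalized indicator functions as orthonormal bases. With $K_\ell$ acting in the $\ell$-th variable, the discrete single-curl operator is

$$
C=\begin{bmatrix}0&-K_3&K_2\\K_3&0&-K_1\\-K_2&K_1&0\end{bmatrix}:X^E\to X^H .
$$

Both $C$ and $C^*$ are obtained from $\nabla\times$ by replacing $\partial_\ell$ with $\partial^h_\ell$. On a uniform grid, $C$ is the matrix of [9].

The matrices $K_\ell$ are in general not normal, so we use their SVDs. Choose orthonormal bases $\{\varphi^\ell_j\}$ of $U_\ell$ and $\{\psi^\ell_j\}$ of $V_\ell$ with

$$
K_\ell\varphi_j^\ell=s_j^\ell\psi_j^\ell,\qquad K_\ell^*\psi_j^\ell=s_j^\ell\varphi_j^\ell,\qquad s_j^\ell\ge0 . \tag{2.1}
$$

For a multi-index $\mathbf j$, put $\mathbf s_{\mathbf j}=(s^1_{j_1},s^2_{j_2},s^3_{j_3})\in\mathbb R^3$. For $c\in\mathbb C^3$, define

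$$
T_E(\mathbf j,c)=(c_1\,\psi\varphi\varphi,\ c_2\,\varphi\psi\varphi,\ c_3\,\varphi\varphi\psi),\qquad
T_H(\mathbf j,c)=(c_1\,\varphi\psi\psi,\ c_2\,\psi\varphi\psi,\ c_3\,\psi\psi\varphi).
$$

Here $\psi\varphi\varphi$ stands for $\psi^1_{j_1}\otimes\varphi^2_{j_2}\otimes\varphi^3_{j_3}$, and similarly for the other products. For each $\mathbf j$, choose a right-handed orthonormal frame $(\pi_0,\pi_1,\pi_2)$ of $\mathbb R^3$ with $\mathbf s_{\mathbf j}=|\mathbf s_{\mathbf j}|\pi_0$.

**Theorem 2.1** (Singular value decomposition of $C$). *For any rectilinear grid and any $\mathbf k$, let $Q$ and $P$ have the columns*

$$
T_E(\mathbf j,\pi_1),\ T_E(\mathbf j,\pi_2),\ T_E(\mathbf j,\pi_0)
\qquad\text{and}\qquad
T_H(\mathbf j,\pi_2),\ -T_H(\mathbf j,\pi_1),\ T_H(\mathbf j,\pi_0),
$$

*respectively. Then $P$ and $Q$ are unitary, and*

$$
C=P\Big(\bigoplus_{\mathbf j}\operatorname{diag}(|\mathbf s_{\mathbf j}|,|\mathbf s_{\mathbf j}|,0)\Big)Q^* .
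$$

*The rank $r$ of $C$ is $2n$ if $\mathbf k\notin\mathbb Z^3$, and $2n-2$ otherwise. The bases in (2.1) can be chosen so that, given $O(\sum_\ell n_\ell\log n_\ell)$ precomputed numbers, $P$, $Q$ and their adjoints can be applied in $O(n\log^3n)$ exact operations. On uniform grids, $O(n\log n)$ operations suffice.*

*Proof.* The columns are orthonormal by construction. By (2.1),

$$
C\,T_E(\mathbf j,c)=T_H(\mathbf j,\mathbf s_{\mathbf j}\times c).
$$

The decomposition follows because $\pi_0\times\pi_1=\pi_2$ and $\pi_0\times\pi_2=-\pi_1$. The kernel of $K_\ell$ consists of the constants if $k_\ell\in\mathbb Z$, and is trivial otherwise. This gives the rank.

By the tensor structure, it remains to apply $\Phi=[\varphi^\ell_j]$, $\Psi=[\psi^\ell_j]$ and their adjoints in $O(m\log^3m)$ operations, where $m=n_\ell$. We have $\psi_j^\ell=K_\ell\varphi_j^\ell/s_j^\ell$ with at most one exception, so it suffices to treat $\Phi$.

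The matrix $K_\ell^*K_\ell$ is a sum of $m$ rank-one matrices, each coupling two cyclically consecutive coordinates. Remove the term that closes the cycle, and then bisect recursively by removing the middle term. This writes an eigenvector matrix $\Phi$ as a product of $O(\log m)$ block diagonal unitary matrices. Each block diagonalizes a matrix $\operatorname{diag}(d_i)+zz^*$ with real $d_i$.

After one Householder reflection in each eigenspace of $\operatorname{diag}(d_i)$, we may discard the coordinates with $z_i=0$ and assume that the remaining $d_i$ are distinct. The eigenvalues $\lambda_j$ then strictly interlace the $d_i$, and the eigenvectors are multiples of $(z_i/(d_i-\lambda_j))_i$. Hence the rest of the block is a diagonally scaled Cauchy matrix. A Cauchy matrix of order $p$ can be applied in $O(p\log^2p)$ operations [13]. Summing over blocks and levels gives the stated cost and storage.

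On a uniform grid, $\Phi$ and $\Psi$ can be taken to be Fourier matrices up to diagonal unitary factors. ∎

Collect the positive singular values in $\Sigma_r$, so that $C=P_r\Sigma_rQ_r^*$. Let $P_0$ and $Q_0$ contain the remaining columns. Define

$$
M_h=\imath\begin{bmatrix}0&C^*\\-C&0\end{bmatrix},\quad
M_r=\imath\begin{bmatrix}0&\Sigma_r\\-\Sigma_r&0\end{bmatrix},\quad
Z_r=\operatorname{diag}(Q_r,P_r),\quad Z_0=\operatorname{diag}(Q_0,P_0).
$$

Then $M_h=Z_rM_rZ_r^*$. We regard $Z_r$ and $Z_0$ as isometries into $\mathcal H$ and set

$$
\Pi_h=Z_0Z_0^*,\qquad I_h=Z_rZ_r^*+\Pi_h,\qquad G_h=Z_rM_r^{-1}Z_r^* .
$$

Thus $\Pi_h$ and $I_h$ are the orthogonal projections of $\mathcal H$ onto $\ker M_h$ and $X_h$.

The continuous counterpart of $M_h$ is the self-adjoint operator

$$
M=\imath\begin{bmatrix}0&\nabla\times\\-\nabla\times&0\end{bmatrix}.
$$

Let $\Pi$ be the orthogonal projection onto $\ker M$, and let $G$ be the pseudoinverse of $M$. Fourier series show that $\ker M$ is spanned by the pairs of gradients $\nabla p=(\nabla p_1,\nabla p_2)$ and, if $\mathbf k\in\mathbb Z^3$, the constants. They also show that $G$ is compact and self-adjoint, with

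$$
MG=I-\Pi,\qquad \Pi G=0,\qquad \|\nabla Gf\|=\|(I-\Pi)f\| . \tag{2.2}
$$

To compare the two null spaces, we measure the part of a field that the grid does not resolve. Define $\Theta$ on $\mathcal H$ by

$$
\Theta=\min\{h|\mathbf s_{\mathbf j}|/2,\,1\}\ \text{ on the fields }\big(T_E(\mathbf j,c),T_H(\mathbf j,c')\big),\qquad \Theta=I\ \text{ on }X_h^\perp .
$$

Then $0\le\Theta\le I$ and $\|(I-I_h)f\|\le\|\Theta f\|$.

**Theorem 2.2.** *On every rectilinear grid and for every $\mathbf k$,*

$$
\|(\Pi-\Pi_h)f\|\le\sqrt2\,\|\Theta f\|\qquad(f\in\mathcal H), \tag{2.3}
$$

$$
\|\Theta f\|\le h\|\nabla f\|\qquad(f\in\mathcal H^1), \tag{2.4}
$$

$$
\|G-G_h\|\le3h . \tag{2.5}
$$

*In particular, $\Theta\to0$, $I_h\to I$ and $\Pi_h\to\Pi$ strongly as $h\to0$.*

*Proof.* Let $w$ belong to $U_\ell$ or $V_\ell$. On each half of a primal interval, $w-\widetilde w$ is linear with slope $-\partial^h_\ell w$ and vanishes at one end. Hence $\|w-\widetilde w\|\le\frac h2\|\partial^h_\ell w\|$. Integrating by parts with $\widetilde w$, we obtain

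$$
|\langle w,\partial_\ell p\rangle+\langle\partial_\ell^hw,p\rangle|\le\tfrac h2\|\partial_\ell^hw\|\,\|\partial_\ell p\| \tag{2.6}
$$

for every component $w$ of a grid field and every quasi-periodic scalar $p\in H^1$.

For $x\in X_h$, let $|x|_h^2$ be the sum of $\|\partial_\ell^hx_i\|^2$ over the six components and three directions. In the singular vector basis this form is diagonal, with entries $|\mathbf s_{\mathbf j}|^2$. Each derivative of each component occurs at most once in the curl, and at most once in the divergence. So (2.6) and the Cauchy–Schwarz inequality give, for $v\in\mathcal H^1$ and $p=(p_1,p_2)$ in $H^1$,

$$
|\langle x,Mv\rangle-\langle M_hx,v\rangle|\le\tfrac h2|x|_h\|\nabla v\|,\qquad
|\langle x,\nabla p\rangle+\langle\operatorname{div}_hx,p\rangle|\le\tfrac h2|x|_h\|\nabla p\| . \tag{2.7}
$$

Here $\operatorname{div}_h$ is formed with $\partial_\ell^h$ and acts on the electric and magnetic parts separately.

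If $x\in\ker M_h$, take $v=Gx$ in (2.7). By (2.2), $\|(I-\Pi)x\|\le\frac h2|x|_h$.

If $x\in\operatorname{ran}M_h$, then $\operatorname{div}_hx=0$, because $\mathbf s_{\mathbf j}$ is orthogonal to $\pi_1$ and $\pi_2$. When $\mathbf k\in\mathbb Z^3$, the constants lie in $\ker M_h$ and are orthogonal to $x$. In all cases, therefore, $\Pi x=\nabla p$ for some $p$, and (2.7) gives $\|\Pi x\|\le\frac h2|x|_h$.

For general $x\in X_h$, the two terms of $(\Pi-\Pi_h)x=\Pi(x-\Pi_hx)-(I-\Pi)\Pi_hx$ are orthogonal. Also $|x|_h^2=|x-\Pi_hx|_h^2+|\Pi_hx|_h^2$. Consequently,

$$
\|(\Pi-\Pi_h)x\|\le\tfrac h2|x|_h . \tag{2.8}
$$

Now write $f=f_1+f_2$, where $f_1\in X_h$ is the part of $f$ in the modes with $h|\mathbf s_{\mathbf j}|<2$. By (2.8) and $\|\Pi-\Pi_h\|\le1$,

$$
\|(\Pi-\Pi_h)f\|\le\|\Theta f_1\|+\|\Theta f_2\|\le\sqrt2\,\|\Theta f\| .
$$

This is (2.3).

For (2.4), fix a component. Let $\Theta_\ell$ act in the $\ell$-th variable as $\min\{hs_j^\ell/2,1\}$ on the $j$-th basis function of the relevant factor $U_\ell$ or $V_\ell$, and as the identity on the orthogonal complement of that factor. These three operators commute. On their joint eigenspaces we see that $\Theta^2\le\sum_\ell\Theta_\ell^2$.

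For a function $f\in H^1$ of one variable, let $w$ be the grid function with the same values at the sample points. Then $\|f-w\|\le\frac h2\|f'\|$ by Poincaré's inequality on half intervals. Since $\partial^h_\ell w$ consists of averages of $f'$, we have $\|\partial^h_\ell w\|\le\|f'\|$. Therefore

$$
\|\Theta_\ell f\|\le\|f-w\|+\tfrac h2\|\partial^h_\ell w\|\le h\|f'\| ,
$$

and (2.4) follows.

Finally, decompose

$$
G_h-G=\Pi G_h+\big[(I-\Pi)G_h-G(I_h-\Pi_h)\big]-G(I-I_h+\Pi_h).
$$

Since $|G_hf|_h\le\|f\|$, the first term has norm at most $h/2$ by (2.8). The second has norm at most $h/2$ by (2.7) with $x=G_hf$ and $v=Gg$. The adjoint of $G(I-I_h+\Pi_h)$ is the sum of $(I-I_h)G$ and $\Pi_hG=(\Pi_h-\Pi)G$, which have orthogonal ranges. Its norm is thus at most $\sqrt3\|\Theta G\|\le\sqrt3\,h$. This proves (2.5). The strong limits follow by density. ∎

## 3. The regularized null space free eigenvalue problem

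We first describe the spectrum to be computed. Set

$$
L(\omega)=I-\Pi+\Pi A-\omega GA .
$$

The equation $L(\omega)u=0$ is equivalent to $Mu=\omega Au$ together with $\Pi Au=0$. This is (1.1), where for $\mathbf k\in\mathbb Z^3$ the fluxes $D$ and $B$ are also required to have mean zero. Define

$$
\operatorname{sp}=\{\omega\in\mathbb C: L(\omega)\text{ is not invertible on }\mathcal H\}.
$$

Since $M-\omega A=(M-\omega\Pi)L(\omega)$, this set agrees with the usual spectrum of the pencil $M-\omega A$ away from $\omega=0$.

Suppose that $\sigma\notin\operatorname{sp}$. Then $L(\omega)=L(\sigma)\big(I-(\omega-\sigma)L(\sigma)^{-1}GA\big)$. Hence $\operatorname{sp}$ consists of the isolated eigenvalues $\sigma+1/\lambda$, where $\lambda\ne0$ is an eigenvalue of the compact operator $L(\sigma)^{-1}GA$. Their algebraic multiplicities are those of the pencil $L$. Exchanging the order of the factors shows that these $\lambda$ are also the nonzero eigenvalues of $GS_\sigma$, with the same multiplicities, where

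$$
S_\sigma=AL(\sigma)^{-1}(I-\Pi).
$$

Note that $\Pi S_\sigma=0$, because $\Pi A=\Pi L(\sigma)$.

The condition $0\notin\operatorname{sp}$ is equivalent to the following assumption:

$$
A_0:=\Pi A|_{\ker M}\ \text{ is invertible on }\ker M. \tag{3.1}
$$

It says that the static problem for the two scalar potentials (and the constant fields, if $\mathbf k\in\mathbb Z^3$) is well posed. Under (3.1), we put

$$
\beta=\|A_0^{-1}\|^{-1}\in(0,1],\qquad J=L(0)^{-1}(I-\Pi)=I-A_0^{-1}\Pi A .
$$

A prime on an operator or matrix denotes the same object built from $A^*$, which satisfies (3.1) with the same $\beta$. Since $\Pi AJ=0$ and $I-J'$ maps into $\ker M$,

$$
S:=S_0=AJ=J'^*AJ,\qquad S^*=A^*J' . \tag{3.2}
$$

We call a discretization *spectrally exact* if it has the following property along every sequence of grids with $h\to0$. In each bounded open set whose boundary misses $\operatorname{sp}$, the number of discrete eigenvalues eventually equals the number of points of $\operatorname{sp}$, both counted with algebraic multiplicity.

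We say that uniformly bounded operators converge *$*$-strongly* if they and their adjoints converge strongly. This convergence is preserved by sums and products. It is preserved by inversion when the inverses are uniformly bounded and the limit is invertible.

**Lemma 3.1.** *Let $\sigma\notin\operatorname{sp}$, and let $S_r$ be matrices of order $2r$ such that $S_h=Z_rS_rZ_r^*$ converges $*$-strongly to $S_\sigma$ as $h\to0$. Then $\|G_hS_h-GS_\sigma\|\to0$, and the problem $M_ry=(\omega-\sigma)S_ry$ is spectrally exact.*

*Proof.* The adjoint of $G_hS_h-GS_\sigma$ is $S_h^*(G_h-G)+(S_h^*-S_\sigma^*)G$. It tends to zero in norm by (2.5) and the compactness of $G$. Moreover, $G_hS_h=Z_rM_r^{-1}S_rZ_r^*$, so its nonzero eigenvalues are the numbers $1/(\omega-\sigma)$ of the discrete problem. Under norm convergence the spectrum is upper semicontinuous and the Riesz projections of isolated eigenvalues converge [16, Chapter IV, §3]. This proves the claim. ∎

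Now consider a discrete GEP $M_hx=\omega A_dx$ with a nonsingular constitutive matrix $A_d$. In our notation, the reduced matrix of [9, Theorem 3.2] is similar to

$$
(Z_r^*A_d^{-1}Z_r)M_r . \tag{3.3}
$$

Our choice of $A_d$ will be the compression $A_h=I_hAI_h$, whose entries are weighted local averages of $A$. The next result shows that exact deflation fails both for this choice and for the one used in [9].

**Proposition 3.2.** *For nonsingular $A_d$, the matrix (3.3) is nonsingular if and only if $Z_0^*A_dZ_0$ is. The homogeneous chiral medium*

$$
A=\frac13\begin{bmatrix}I_3&2\imath I_3\\-2\imath I_3&I_3\end{bmatrix}
$$

*satisfies (3.1) for every $\mathbf k$. Nevertheless, on the uniform grid with $n_1=n_2=n_3=m$, the matrix $Z_0^*A_dZ_0$ is singular in both of the following cases:*

*(a) $A_d$ is the nonsingular matrix obtained by replacing $I_3$ with $I_{3n}$, as in [9], with $\mathbf k=(\frac12,\frac12,0)$ and $m\equiv3\pmod 6$;*

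*(b) $A_d=A_h$, with $\mathbf k=(\frac13,0,0)$ and $m\equiv1\pmod3$.*

*Proof.* Jacobi's identity gives $\det(Z_r^*A_d^{-1}Z_r)=\det(Z_0^*A_dZ_0)/\det A_d$, which proves the first claim. The displayed $A$ is invertible and commutes with $\Pi$, so (3.1) holds.

By translation invariance, $Z_0^*A_dZ_0$ splits into blocks

$$
\frac13\begin{bmatrix}1&2\imath t\\-2\imath\bar t&1\end{bmatrix},
$$

one for each discrete plane wave. Here $t$ is the inner product of the corresponding unit null vectors of $C$ and $C^*$, viewed as coordinate vectors in (a) and as functions in (b). The block is singular when $|t|=\frac12$.

In (a), the wave with phase increments $(\pi/3,-\pi/3,0)$ is admissible. The differences $K_\ell$ act on it by the entries of $\lambda=m(e^{2\pi\imath/3},e^{-2\pi\imath/3},0)$. The null vectors have directions $\lambda$ and $\bar\lambda$, so $|t|=|\lambda^\top\lambda|/|\lambda|^2=\frac12$.

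In (b), take the increments $(2\pi/3,0,0)$. Both null vectors point along $e_1$. They are step functions of $x_1$ that are staggered by half a cell, so $|t|=|1+e^{2\pi\imath/3}|/2=\frac12$. ∎

The offending fields oscillate on the scale of the grid, and $\Theta$ detects them. We therefore define Hermitian matrices $W$ and $F$ on $X_h$, extended by zero to $\mathcal H$, by

$$
W=I_h(\Theta^2+A^*\Theta^2A)I_h,\qquad F=A_h^*\Pi_hA_h+W .
$$

For $x\in X_h$, this means

$$
\langle Fx,x\rangle=\|\Pi_hAx\|^2+\|\Theta Ax\|^2+\|\Theta x\|^2 . \tag{3.4}
$$

The first term is the residual of the discrete Gauss law. The other two measure the unresolved parts of the flux and of the field. The inner matrix of our method is

$$
N=Z_0^*FZ_0 .
$$

It has order $2n$, or $2n+4$ when $\mathbf k\in\mathbb Z^3$.

**Theorem 3.3** (Positive definite inner matrices). *If (3.1) holds, then on every rectilinear grid*

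$$
\frac{\beta^2}{11}\,I\le N\le3I,\qquad \frac{\beta^2}{11}\,I\le N'\le 3I . \tag{3.5}
$$

*Conversely, if $N\ge cI$ and $N'\ge cI$ for some $c>0$ along one sequence of grids with $h\to0$, then (3.1) holds and $\beta^2\ge c$.*

*Proof.* The upper bound is clear from (3.4). Let $z\in\ker M_h$. Then $z=\Pi z-(\Pi-\Pi_h)z$, and

$$
A_0\Pi z=\Pi_hAz+(\Pi-\Pi_h)Az+\Pi A(\Pi-\Pi_h)z .
$$

Using (2.3), $\|A\|\le1$ and $\beta\le1$, we get

$$
\beta\|z\|\le\|A_0\Pi z\|+\sqrt2\|\Theta z\|
\le\|\Pi_hAz\|+\sqrt2\|\Theta Az\|+2\sqrt2\|\Theta z\|
\le\sqrt{11}\,\langle Fz,z\rangle^{1/2}.
$$

The same argument applies to $A^*$.

For the converse, Theorem 2.2 shows that $F\to A^*\Pi A$ strongly. For $f\in\ker M$, the inequality $c\|\Pi_hf\|^2\le\langle F\Pi_hf,\Pi_hf\rangle$ gives $c\|f\|^2\le\|A_0f\|^2$ in the limit. Likewise, $c\|f\|^2\le\|A_0^*f\|^2$. Hence $A_0$ is invertible and $\beta^2\ge c$. ∎

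Under (3.1), we can now define

$$
Y=Z_r-Z_0N^{-1}Z_0^*FZ_r,\qquad S_r=Y'^*A_hY .
$$

The vector $Yy$ minimizes (3.4) over $Z_ry+\ker M_h$. Since $M_hZ_0=0$, we have $Y'^*M_hY=M_r$. Projecting the GEP $M_hx=\omega A_hx$ with trial basis $Y$ and test basis $Y'$ thus gives the NFGEP

$$
\imath\begin{bmatrix}0&\Sigma_r\\-\Sigma_r&0\end{bmatrix}y=\omega S_ry,\qquad x=Yy . \tag{3.6}
$$

It has order $4n$, or $4n-4$ when $\mathbf k\in\mathbb Z^3$.

If $W$ is dropped, and if $A_h$ and $Z_0^*A_hZ_0$ are nonsingular, then $S_r$ becomes the Schur complement $(Z_r^*A_h^{-1}Z_r)^{-1}$ and we recover (3.3). With $W$ present, the eigenvalues of (3.6) differ in general from those of Yee's pencil. Proposition 3.2 shows that some such change is needed.

**Theorem 3.4** (The null space free eigenvalue problem). *Let $A$ be bounded and measurable, with $\|A\|_{L^\infty}\le1$, and assume (3.1).*

*(a) On every rectilinear grid, $\|S_r\|\le34/\beta^2$, and every eigenvalue of (3.6) satisfies*

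$$
|\omega|\ge\frac{\beta^2}{34\,(\|G\|+3h)} .
$$

*(b) The NFGEP (3.6) is spectrally exact.*

*(c) If $A$ is Hermitian, so is $S_r$. If moreover $A\ge cI$ with $c>0$, then $S_r\ge cI$.*

*Proof.* (a) Write $Yy=Z_ry+z$ with $z\in\ker M_h$. Then $-z$ is the $F$-orthogonal projection of $Z_ry$ onto $\ker M_h$. Hence $\langle Fz,z\rangle\le\langle FZ_ry,Z_ry\rangle\le3\|y\|^2$. By (3.5),

$$
\|Yy\|^2=\|y\|^2+\|z\|^2\le(1+33/\beta^2)\|y\|^2\le34\beta^{-2}\|y\|^2 .
$$

The same bound holds for $Y'$, which bounds $S_r$. The gap follows from $y=\omega M_r^{-1}S_ry$ and $\|M_r^{-1}\|=\|G_h\|\le\|G\|+3h$.

(b) The self-adjoint operators $\widehat N=\Pi_hF\Pi_h+I-\Pi_h$ are bounded below by $\beta^2/11$. By Theorem 2.2, they converge strongly to the operator that equals $A_0^*A_0$ on $\ker M$ and $I$ on its orthogonal complement. Therefore

$$
J_h:=YZ_r^*=(I-\widehat N^{-1}\Pi_hF)(I_h-\Pi_h)
$$

converges $*$-strongly to

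$$
\big(I-(A_0^*A_0)^{-1}A_0^*\Pi A\big)(I-\Pi)=J(I-\Pi)=J .
$$

Likewise, $J_h'\to J'$ $*$-strongly. By (3.2), $S_h=Z_rS_rZ_r^*=J_h'^*AJ_h$ converges $*$-strongly to $S$. Lemma 3.1 with $\sigma=0$ proves the claim.

(c) In this case $Y'=Y$, and $Y^*Y\ge I$. ∎

Assumption (3.1) excludes media with a static mode. A shift removes this restriction, at the price of inner systems of order $6n$. Define on $X_h$

$$
L_h=I_h-\Pi_h+(\Pi_h-\sigma G_h)A_h,\qquad N_\sigma=L_h^*L_h+W+h^2I_h .
$$

**Theorem 3.5** (The shifted problem). *Suppose only that $\operatorname{sp}\ne\mathbb C$. Choose $\sigma\notin\operatorname{sp}$ and put $b=\|L(\sigma)^{-1}\|^{-1}$. On every rectilinear grid,*

$$
\frac{b^2}{5+9|\sigma|^2}\,I_h\le N_\sigma\le\big((2+|\sigma|)^2+3\big)I_h .
$$

*The problem*

$$
M_ry=(\omega-\sigma)S_r^\sigma y,\qquad S_r^\sigma=Z_r^*A_hN_\sigma^{-1}L_h^*Z_r,
$$

*of order $2r$ is spectrally exact. If $A$ is Hermitian and $\sigma$ is real, this remains true when $S_r^\sigma$ is replaced by its Hermitian part.*

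*Proof.* For $x\in X_h$,

$$
L(\sigma)x-L_hx=(\Pi-\Pi_h)(Ax-x)-\sigma(G-G_h)Ax .
$$

By Theorem 2.2,

$$
b\|x\|\le\|L_hx\|+\sqrt2\|\Theta Ax\|+\sqrt2\|\Theta x\|+3|\sigma|h\|x\| .
$$

The lower bound follows from the Cauchy–Schwarz inequality. The upper bound follows from $\|L_h\|\le2+|\sigma|$, $\|W\|\le2$ and $h\le1$.

The operators $L_h$ and $N_\sigma+I-I_h$ converge $*$-strongly to $L(\sigma)$ and $L(\sigma)^*L(\sigma)$. Hence $Z_rS_r^\sigma Z_r^*$ converges $*$-strongly to $(I-\Pi)S_\sigma=S_\sigma$, and Lemma 3.1 applies.

For the last claim, it suffices to show that $S_\sigma$ is self-adjoint. Let $u=L(\sigma)^{-1}(I-\Pi)f$. Then $\Pi Au=0$ and $(I-\Pi)f=(I-\Pi)u-\sigma GAu$. So $\langle S_\sigma f,f\rangle=\langle Au,u\rangle-\sigma\langle Au,GAu\rangle$, which is real. ∎

## 4. Computational considerations and applications

### 4.1. Rates of convergence

The following lemma collects the approximation properties that we need. Its second part is a supraconvergence result of the kind that Monk and Süli [21] proved for Yee's scheme in the time domain.

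**Lemma 4.1.** *Let either $f,g\in\mathcal H^\alpha$ with $0<\alpha\le\frac12$ and $\delta=h^\alpha$, or $f,g\in C^\infty$ and $\delta=h$. Then $\|\Theta f\|=O(\delta)$, and*

$$
\langle(I-I_h)f,g\rangle,\qquad\langle(\Pi-\Pi_h)f,g\rangle,\qquad\langle(G-G_h)f,g\rangle
$$

*are all $O(\delta^2)$. The constants do not depend on the grid.*

The proof is given in the appendix.

Assume (3.1), and let $\omega\in\operatorname{sp}$ have multiplicity $m$. Let $\mathcal E$ be the generalized eigenspace of $GS$ for $1/\omega$, and let $\mathcal E'$ be that of $GS^*$ for $1/\bar\omega$. By the *fields of $\omega$* we mean

$$
u=Jy,\quad Au,\quad u'=J'y',\quad A^*u'\qquad(y\in\mathcal E,\ y'\in\mathcal E').
$$

These are the generalized eigenfields and fluxes of (1.1) and of its adjoint.

**Theorem 4.2.** *Assume (3.1), and let $\omega_{h,1},\dots,\omega_{h,m}$ be the eigenvalues of (3.6) that converge to $\omega$. Then, uniformly over rectilinear grids as $h\to0$,*

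$$
\Big|\frac1\omega-\frac1m\sum_{j=1}^m\frac1{\omega_{h,j}}\Big|=
\begin{cases}
O(h^{2\alpha})&\text{if the fields of $\omega$ lie in }\mathcal H^\alpha,\ 0<\alpha\le\frac12,\\
O(h^2)&\text{if the fields of $\omega$ are }C^\infty .
\end{cases}
$$

*The second case holds if $A$ is $C^\infty$. The first holds for some $\alpha>0$ if $A$ is piecewise Lipschitz on a partition of the cell into finitely many Lipschitz domains.*

*Proof.* Let $\delta$ be as in Lemma 4.1, and call a field regular if it lies in the corresponding class. Take $y\in\mathcal E$ and $u=Jy$. Then $y=(I-\Pi)u$ is regular. The grid field $x=(I_h-\Pi_h)y+\Pi_hu$ satisfies

$$
x-u=(I_h-I)y+(\Pi_h-\Pi)(u-y).
$$

Thus $\|x-u\|=O(\delta)$, and $\langle x-u,g\rangle=O(\delta^2)$ for regular $g$. Since $\Pi Au=0$, (2.3) and (3.4) give $\langle Fx,x\rangle=O(\delta^2)$.

The field $u_h=J_hy$ minimizes (3.4) over $x+\ker M_h$. Hence $z=u_h-x$ satisfies $\langle Fz,z\rangle\le\langle Fx,x\rangle$, and $\|z\|=O(\delta)$ by (3.5). If $g$ is regular and $\Pi g=0$, then $\langle z,g\rangle=\langle z,(\Pi_h-\Pi)g\rangle=O(\delta^2)$. For such $g$ we obtain

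$$
\|u_h-u\|=O(\delta),\qquad\langle u_h-u,g\rangle=O(\delta^2).
$$

The same holds for $u_h'=J_h'y'$. Because $\Pi Au=\Pi A^*u'=0$, it follows that

$$
\langle(S_h-S)y,y'\rangle=\langle A(u_h-u),u_h'-u'\rangle+\langle u_h-u,A^*u'\rangle+\langle Au,u_h'-u'\rangle=O(\delta^2). \tag{4.1}
$$

Next, $J_h'^*$ is uniformly bounded and acts as the identity on $\operatorname{ran}M_h$. Both $Au_h$ and $Au$ are within $O(\delta)$ of $(I_h-\Pi_h)Au\in\operatorname{ran}M_h$. Since $S_hy=J_h'^*Au_h$ and $Sy=Au$, this argument and its adjoint counterpart give

$$
\|(S_h-S)y\|=O(\delta),\qquad\|(S_h^*-S^*)y'\|=O(\delta). \tag{4.2}
$$

Put $\mathcal D=GS-G_hS_h$, which tends to zero in norm. The generalized eigenspace of $(GS)^*$ for $1/\bar\omega$ is $S^*\mathcal E'$. It consists of regular fields, and $G$ maps it into $\mathcal E'$. Osborn's estimate for norm convergent compact operators [3, Theorem 7.2] bounds the error in the theorem by a constant times

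$$
\sum_{j=1}^m|\langle\mathcal Dy_j,d_j\rangle|+\|\mathcal D|_{\mathcal E}\|\,\|\mathcal D^*|_{S^*\mathcal E'}\| ,
$$

where $\{y_j\}$ and $\{d_j\}$ are dual bases of $\mathcal E$ and $S^*\mathcal E'$. Both norms are $O(\delta)$ by (2.5) and (4.2). Moreover,

$$
\langle\mathcal Dy_j,d_j\rangle=\langle(G-G_h)Sy_j,d_j\rangle+\langle(S-S_h)y_j,Gd_j\rangle+\langle(S-S_h)y_j,(G_h-G)d_j\rangle .
$$

This is $O(\delta^2)$ by Lemma 4.1, (4.1), (4.2) and (2.5). The rates follow.

If $A$ is $C^\infty$, conjugating $L(0)$ by translations gives a family that is smooth in operator norm. The inverse family is then smooth too, so $L(0)^{-1}$ preserves $\mathcal H^p$ for every integer $p\ge0$. Thus $GS$ maps $\mathcal H^p$ into $\mathcal H^{p+1}$. As it maps $\mathcal E$ onto itself, $y$, $u$ and $Au$ are smooth.

If $A$ is piecewise Lipschitz, it is a bounded multiplier on $\mathcal H^\alpha$ for $|\alpha|<\frac12$. By Šneĭberg's theorem [22], [2, Appendix], an operator that is bounded on a complex interpolation scale and invertible at one interior index is invertible at nearby indices, with consistent inverses. Since $\mathcal E\subset\mathcal H^1$, the fields $u=L(0)^{-1}y$ and $Au$ lie in $\mathcal H^\alpha$ for small $\alpha>0$. Both arguments also apply to $A^*$. ∎

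### 4.2. The eigenvalue solver and its linear systems

The eigenvalues of (3.6) nearest to zero are the reciprocals of the dominant eigenvalues of $M_r^{-1}S_r$. They can be sought by the Arnoldi method without a shift. For Hermitian positive definite media, Theorem 3.4(c) permits the Lanczos method.

A product with $S_r$ requires one solve with $N$ and one with $N'$. By (3.5), both have condition number at most $33/\beta^2$. On any grid, the unpreconditioned conjugate gradient method therefore reduces the energy norm of the error by a factor $\eta\in(0,1)$ in at most

$$
\lceil3\beta^{-1}\ln(2/\eta)\rceil
$$

steps. To apply $N$, we use the identity

$$
W=I_h\Theta^2I_h+A_h^*\Theta^2A_h+I_hA^*AI_h-A_h^*A_h .
$$

The matrices $A_h$ and $I_hA^*AI_h$ have a bounded number of nonzero entries in each row. These entries come from integrals of $A$ and $A^*A$ over boxes; $N'$ needs those of $AA^*$. We assume that these integrals are known. On $X_h$, the operator $\Theta$ is diagonal in the singular vector basis. By Theorem 2.1, each step costs $O(n\log n)$ operations on a uniform grid and $O(n\log^3n)$ in general.

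These counts refer to exact arithmetic. In floating-point arithmetic, one would apply the Cauchy factors by the fast multipole method, as in [14].

### 4.3. Strongly chiral media

Let $\chi$ be the indicator function of a periodic open set, and consider in physical coordinates the chiral medium

$$
\varepsilon=\varepsilon_i\chi+\varepsilon_o(1-\chi),\qquad\mu=1,\qquad\xi=-\zeta=\imath\gamma\chi,
$$

with $\varepsilon_i,\varepsilon_o>0$ and $\gamma\ge0$. Inside the inclusion, $A$ is positive definite exactly when $\gamma<\sqrt{\varepsilon_i}$. Assumption (3.1) is unaffected by the normalizations of Section 1, and it holds in a much larger range. The proof uses the T-coercivity argument of [4].

**Theorem 4.3.** *Fix $\mathbf k$. If the interface is $C^2$, then (3.1) holds for all but countably many $\gamma\ge0$. If it is Lipschitz, there are $\gamma_2>\gamma_1>\sqrt{\varepsilon_i}$ such that (3.1) holds for all but countably many $\gamma\in[0,\gamma_1)\cup(\gamma_2,\infty)$.*

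*Proof.* Let $\widehat\chi$ be the compression of multiplication by $\chi$ to the kernel of the curl. Then $0\le\widehat\chi\le I$, and

$$
A_0=\begin{bmatrix}\varepsilon_o&0\\0&1\end{bmatrix}\otimes(I-\widehat\chi)+\begin{bmatrix}\varepsilon_i&\imath\gamma\\-\imath\gamma&1\end{bmatrix}\otimes\widehat\chi .
$$

Diagonalize the two $2\times2$ matrices by a common congruence. This turns $A_0$ into the direct sum of the operators $\mathcal A_\kappa=I+(\kappa-1)\widehat\chi$, where $\kappa$ runs over the roots $\kappa_-\le\kappa_+$ of

$$
(\varepsilon_i-\kappa\varepsilon_o)(1-\kappa)=\gamma^2 .
$$

The root $\kappa_+$ is positive. The root $\kappa_-$ decreases strictly to $-\infty$ as $\gamma$ grows, and vanishes at $\gamma=\sqrt{\varepsilon_i}$. For $\kappa>0$, the operator $\mathcal A_\kappa$ is invertible.

Since $\widehat\chi$ is self-adjoint, there are only countably many $\kappa<0$ at which $\mathcal A_\kappa$ is Fredholm but not invertible. It therefore suffices to prove the Fredholm property for all $\kappa<0$ with $\kappa\ne-1$ in the $C^2$ case, and for small and large $|\kappa|$ in the Lipschitz case.

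Let subscripts $i$ and $o$ denote norms inside and outside the inclusion. Let $\mathcal R$ be a bounded operator that extends quasi-periodic $H^1$ functions from the outside to the inside, with

$$
\|\nabla\mathcal Rp\|_i\le c\|\nabla p\|_o+c'\|p\|_o .
$$

Such an operator exists for a Lipschitz interface. For a $C^2$ interface, reflection along the normals, cut off to a thin collar, achieves any $c>1$.

Let $\kappa<0$, and let $p\in H^1$ be quasi-periodic, with mean zero if it is periodic. Put $q=p$ outside and $q=2\mathcal Rp-p$ inside. Then $q\in H^1$, and

$$
\operatorname{Re}\langle\mathcal A_\kappa\nabla p,\nabla q\rangle\ge\|\nabla p\|_o^2+|\kappa|\|\nabla p\|_i^2-2|\kappa|\|\nabla p\|_i\big(c\|\nabla p\|_o+c'\|p\|_o\big).
$$

By Poincaré's inequality, $\|\nabla q\|$ is bounded by a multiple of $\|\nabla p\|$. If $|\kappa|c^2<1$, we conclude that

$$
\|\nabla p\|\le c''\big(\|\mathcal A_\kappa\nabla p\|+\|p\|\big).
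$$

The map $\nabla p\mapsto p$ is compact, and gradients have finite codimension in the kernel of the curl. Hence $\mathcal A_\kappa$ has a finite-dimensional kernel and closed range. Being self-adjoint, it is Fredholm.

Dividing by $\kappa$ and exchanging the two phases gives the same conclusion when $|\kappa|>c^2$, with $c$ now the constant for extension in the other direction. In the $C^2$ case, both constants can be taken arbitrarily close to $1$. ∎

### 4.4. A brief comparison

Table 4.1 sets the results beside those of [9].

| | Chern et al. [9] | NFGEP (3.6) |
|---|---|---|
| Grid | uniform | any rectilinear grid |
| Wave vector | nonzero | any |
| Media with positive definite inner systems | Hermitian positive definite | bounded measurable, satisfying (3.1) |
| Order of the reduced problem, $\mathbf k\notin\mathbb Z^3$ | $4n$ | $4n$ |
| Inner solves per product, $\mathbf k\notin\mathbb Z^3$ | one of order $4n$ | two of order $2n$ |
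| Relation to Yee's pencil | exact deflation | regularized projection |
| Convergence to the spectrum of (1.1) | tested numerically | proved |

*Table 4.1. The two null space free reductions.*

## 5. Conclusions

The discrete single-curl operator has an SVD with fast transforms on every rectilinear grid. The singular values also control, through (2.3), the distance between the discrete and continuous null spaces. Penalizing that distance gives a null space free eigenvalue problem with uniformly conditioned positive definite inner systems, whenever the static problem is well posed. With a shift, the construction is spectrally exact for every periodic, frequency-independent, bounded measurable medium whose spectrum is not the whole plane. The paper contains no numerical experiments. It does not analyze quadrature errors, rounding errors or the number of outer iterations.

## Appendix

*Proof of Lemma 4.1.* In both cases, $|\langle(I-I_h)f,g\rangle|\le\|\Theta f\|\,\|\Theta g\|$. So it suffices to prove the other three estimates.

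(a) Let $0<\alpha\le\frac12$. The Löwner–Heinz inequality states that $t\mapsto t^\alpha$ preserves the order of nonnegative self-adjoint operators. Together with (2.3), (2.4), $\|\Theta\|\le1$ and $\|\Pi-\Pi_h\|\le1$, it gives

$$
\Theta^2\le\Theta^{2\alpha}\le h^{2\alpha}(-\Delta)^\alpha,\qquad
|\Pi-\Pi_h|\le|\Pi-\Pi_h|^{2\alpha}\le2^\alpha h^{2\alpha}(-\Delta)^\alpha .
$$

The first chain bounds $\|\Theta f\|$. The second bounds $\langle(\Pi-\Pi_h)f,g\rangle$, because $|\langle Xf,g\rangle|^2\le\langle|X|f,f\rangle\langle|X|g,g\rangle$ for self-adjoint $X$. The estimate for $G$ follows from (2.5), since $h\le h^{2\alpha}$.

(b) Let $f$ and $g$ be smooth. Then $\|\Theta f\|=O(h)$ by (2.4). In one variable, let $h_j=t_{j+1}-t_j$, and let $t_{j+1/2}$ be the midpoint. Define sampling operators $R$ into $U_\ell$ and into $V_\ell$ by

$$
(Rf)_j=f(t_j),\qquad(Rf)_{j+1/2}=f(t_{j+1/2})-\tfrac18h_j^2f''(t_{j+1/2}).
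$$

Taylor expansion at $t_j$ gives

$$
(Rf)_{j+1/2}=f(t_j)+\tfrac12h_jf'(t_j)+O(h_j^3),\qquad
(Rf)_{j-1/2}=f(t_j)-\tfrac12h_{j-1}f'(t_j)+O(h_{j-1}^3).
$$

So the difference quotient across $t_j$ is $f'(t_j)+O(h^2)$. The difference quotient of the nodal samples is $f'(t_{j+1/2})+O(h^2)$.

For either operator, $Rf-f$ is $O(h_j)$ on the $j$-th primal interval. Its integral over that interval is $O(h_j^3)$, by the trapezoidal or the midpoint rule. Therefore

$$
\|Rf-f\|=O(h),\qquad\langle Rf-f,g\rangle=O(h^2),\qquad\|\partial^h_\ell Rf-R\partial_\ell f\|=O(h^2). \tag{A.1}
$$

The same estimates hold for tensor products of the sampling operators. Indeed, they hold for plane waves with constants polynomial in the frequencies, and we can sum the Fourier series.

Write $f=Mv+\nabla p+c$, where $v=Gf$, the potential $p$ is smooth, and the constant $c$ vanishes unless $\mathbf k\in\mathbb Z^3$. Sample $f$ and $v$ into $X_h$. Sample $p_1$ into $U_1\otimes U_2\otimes U_3$ and $p_2$ into $V_1\otimes V_2\otimes V_3$. With $\nabla_h=(\partial^h_1,\partial^h_2,\partial^h_3)$, (A.1) gives

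$$
Rf=M_hRv+\nabla_hRp+c+O(h^2),\qquad\nabla_hRp+c\in\ker M_h .
$$

Applying $\Pi_h$ gives $\Pi_hRf=R\Pi f+O(h^2)$. The same identity for $v$ shows that $\Pi_hRv=O(h^2)$. Applying the uniformly bounded operator $G_h$ then gives

$$
G_hRf=Rv-\Pi_hRv+O(h^2)=RGf+O(h^2).
$$

For $X=\Pi$ or $X=G$, we now write

$$
\langle(X_h-X)f,g\rangle=\langle f-Rf,(X_h-X)g\rangle+\langle f-Rf,Xg\rangle+\langle X_hRf-RXf,g\rangle+\langle RXf-Xf,g\rangle .
$$

Theorem 2.2 gives $\|(X_h-X)g\|=O(h)$, and the fields $Xf$ and $Xg$ are smooth. Hence all four terms are $O(h^2)$. ∎
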